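# On the gain of nonlinear over linear density estimators with censored data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wavelet thresholding estimators of a right-censored density converge faster than linear estimators over spatially inhomogeneous classes, provided that the error is measured on an interval stopping short of the end of follow-up. We determine how far this advantage extends. For bounded densities that leave a fixed positive mass beyond the interval of estimation $[0,1]$, we compare the minimax mean integrated squared error with that of the best linear smoother of the Kaplan–Meier estimator. Let $g(u)$ be the probability that the censoring time is at least $1-u$. Over any Besov ball $B^t_{p,q}$ with $p<2$, including those containing discontinuous functions, linear smoothers are minimax up to a constant if and only if $\int_u^1 dv/g(v)=O(u/g(u))$. The same condition is sufficient for every class defined by levelwise constraints on the sizes, but not the positions, of the wavelet coefficients, under regularity and summability conditions on the largest coefficients. Uniform censoring is the borderline case. There the gain over a Besov ball with $p<2$ is exactly a power of $\log n$, and if $t\ge 1/p$, no estimator that adapts to smoother classes can obtain it.

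*MSC:* primary 62G07; secondary 62G20, 62N01

*Keywords:* Besov spaces; Censored data; Density estimation; Kaplan–Meier integrals; Linear minimax risk; Lower bounds; Wavelet thresholding

## 1. Introduction

In a follow-up study that closes on a fixed date, only the earliest entrants can be observed for a long time. The information about the lifetime density therefore fades towards the end of follow-up, at a speed set by the pace of recruitment. We show that this speed decides whether nonlinear estimators can improve on the worst-case rate of linear ones.

Formally, let $X_1,\dots,X_n$ be i.i.d. nonnegative lifetimes with density $f$. Let $Y_1,\dots,Y_n$ be i.i.d. nonnegative censoring times with distribution $G$, independent of the lifetimes. The data are $Z_i=\min(X_i,Y_i)$ and $\delta_i=\mathbf 1(X_i\le Y_i)$. We estimate $f$ on $[0,T]$, and choose the unit of time so that $T=1$.

For complete data, linear estimators miss the minimax rate over Besov balls with $p<2$ by a power of $n$ [6,7]. Hall, Kerkyacharian and Picard [13,14] show that block thresholding also copes with jumps, chirps and Doppler singularities. For censored data, optimal adaptive density estimators are given by Efromovich [9] and by Brunel and Comte [4].

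Li [15] extends block thresholding to censored data and points out its superiority to linear methods (his Remarks 3.1 and 3.4). He keeps $T$ strictly below the end of follow-up, and his constants blow up as $T$ approaches it. In his simulation with a discontinuous curve, the wavelet estimator beats a local linear smoother under light censoring and loses under heavier censoring. This raises the question of whether censoring can remove the advantage of every nonlinear method.

The closest earlier work concerns regression with a design density that vanishes at a point. Gaïffas [10,11] finds the pointwise minimax rates and the logarithmic cost of adaptation. Antoniadis, Pensky and Sapatinas [2] find the global rates over Besov balls, within logarithmic factors, for zeros of polynomial or exponential order. The standard sufficient condition for linear estimators to be nearly minimax is quadratic convexity of the parameter set, due to Donoho, Liu and MacGibbon [8]. It fails for Besov balls with $p<2$.

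The objective of this paper is to give a criterion that involves the censoring distribution alone. For a wide family of classes, which need not be convex, we compute the linear minimax risk up to constants that do not depend on $G$. We then prove that no estimator improves on it by more than an explicit factor $\Lambda_n$ depending only on $n$ and $G$. For each Besov ball with $p<2$, and for Li's classes with jumps, the gain is bounded exactly when $\Lambda_n$ is bounded. To our knowledge, neither the general bound nor the criterion has appeared before.

Section 2 defines the estimators and function classes. Section 3 states the main results, and Section 4 gives examples. The proofs are in Section 5 and the Appendix.

## 2. Linear smoothers and function classes

Let
$$
g(u)=P(Y_1\ge 1-u),\qquad W(u)=\int_{\min(u,1)}^1\frac{dv}{g(v)},\qquad u\ge0 .
$$
The function $g$ is nondecreasing and equals 1 for $u\ge1$. Our only standing assumption on $G$ is that $g(u)>0$ for all $u>0$. Thus $T$ may lie before the end of follow-up, as in [15], or at it. Define
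$$
\Lambda_n=1+\sup_{0<u\le1}g(u)\min\{W(u)/u,\ nu\}.
$$
This sequence is bounded if and only if the following Hardy-type condition holds:
$$
\sup_{0<u\le 1}\ \frac{g(u)}{u}\int_u^1\frac{dv}{g(v)}<\infty. \tag{H}
$$

Fix $A>0$ and $0<\rho<1$. Let $\mathcal D$ be the set of densities on $[0,\infty)$ with $f\le A$ on $[0,1]$ and $\int_0^1f\le1-\rho$. We fix $f_0\in\mathcal D$ equal on $[0,1]$ to the constant $c_0=\frac12\min(A,1-\rho)$. The symbol $\|\cdot\|$ denotes the norm of $L^2[0,1]$ or the Euclidean norm.

Let $\hat F_n$ be the Kaplan–Meier estimator, which has jumps only at uncensored observations. A *linear smoother* is an estimator of the form
$$
\hat f(x)=k_0(x)+\int_{[0,1]}K(x,y)\,d\hat F_n(y), \tag{2.1}
$$
where $k_0$ and $K(\cdot,y)$ are nonrandom elements of $L^2[0,1]$ and $K$ is measurable. This covers kernel, series and local polynomial smoothers of $\hat F_n$, with any nonrandom, location-dependent bandwidth. For $\mathcal F\subset\mathcal D$, put
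$$
R_n(\mathcal F)=\inf_{\hat f}\sup_{f\in\mathcal F}E_f\|\hat f-f\|^2 ,
$$
and let $R_n^L(\mathcal F)$ be the same quantity with the infimum restricted to linear smoothers. In both cases the estimator may depend on $n$, $G$ and $\mathcal F$.

We use the orthonormal wavelet basis of $L^2[0,1]$ from [5]. It consists of bounded scaling functions at a level $j_0$, whose span contains the constants, and wavelets $\psi_{jk}$, $j\ge j_0$, $1\le k\le2^j$. We number the wavelets from the right end of the interval. Then, for an integer $N\ge1$,
$$
|\psi_{jk}|\le C2^{j/2},\qquad \psi_{jk}(1-u)=0\quad\text{unless } |2^ju-k|\le N. \tag{2.2}
$$
Let $P_J$ be the orthogonal projection onto the span of the scaling functions and the wavelets of levels $j<J$. Its kernel satisfies $\|P_J(\cdot,y)\|^2\le C2^J$. Write $\beta_j(f)=(\int f\psi_{jk})_{k\le 2^j}$.

Let $\Theta_j\subset\mathbb R^{2^j}$, $j\ge j_0$, be nonempty sets that are closed under permuting the coordinates and under multiplying any coordinate by a number in $[-1,1]$. Put
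$$
a_j=\sup_{\theta\in\Theta_j}|\theta_1|,\qquad b_j(m)=\sup_{\theta\in\Theta_j}\sum_{k\le m}\theta_k^2 .
$$
The function $b_j$ is nondecreasing and subadditive, with $b_j(0)=0$ and $b_j(1)=a_j^2$. We call
$$
\mathcal F=\{f\in\mathcal D:\ \beta_j(f)\in\Theta_j\text{ for all }j\ge j_0\}
$$
a *symmetric class* if, for some constant $M$,
$$
a_{j_0}\ge 1/M,\qquad a_j/M\le a_{j+1}\le a_j,\qquad 2^{j/2}a_j\le M. \tag{2.3}
$$
Let $m_j$ be the largest $m\in\{0,\dots,2^j\}$ such that $b_j(m)\le 2^jW(m2^{-j})/n$, and set
$$
\Psi_n=\sum_{j\ge j_0}b_j(m_j).
$$

Finally, let $t>0$, $0<p<2$ and $0<q\le\infty$, and write
$$
\sigma=t+\tfrac12-\tfrac1p,\qquad \nu=\max(\sigma,\ tp/2).
$$
Thus $\nu=\sigma\ge1/2$ if $tp\ge1$, and $\nu=tp/2<1/2$ otherwise. As in [15], Besov balls are defined through coefficients:
$$
\mathcal B^t_{p,q}(M)=\big\{f\in\mathcal D:\ \big\|\big(2^{j\sigma}\|\beta_j(f)\|_p\big)_{j\ge j_0}\big\|_q\le M\big\}.
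$$
For $s>\nu$, let $\mathcal V^{s,t}_p(M)$ be the set of $f\in\mathcal D$ such that, for every $j$,
$$
\beta_j(f)=\beta_j'+\beta_j'',\qquad \|\beta_j'\|\le M2^{-js},\qquad\|\beta_j''\|_p\le M2^{-j\sigma}.
$$

**Remark 2.1.** The last condition in (2.3) is no real restriction, because every $f\in\mathcal D$ has $\|\beta_j(f)\|_\infty\le C2^{-j/2}$. Symmetric classes include Besov balls with $q=\infty$ and $\sigma\ge0$, their weak-$\ell_p$ versions, and their levelwise sums and intersections. One may also bound the number of large coefficients at each level, as is done in [14] to describe jumps and chirps.

**Remark 2.2.** The class of regular functions plus irregular perturbations in Li's Theorem 3.2 corresponds to $\mathcal V^{s,t}_p$ with $s>1/2$, $t=s_1$ and $1/p=s+1/2$. Our condition $s>\nu$ then reads $s_1<2s$, which covers all the cases with jumps. Unlike [15], we impose smoothness only on the interval of estimation.

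## 3. Main results

Constants $c$ and $C$, and those implicit in $\asymp$, may depend on $A$, $\rho$, $M$, the smoothness parameters and the basis. They do not depend on $n$ or, unless stated otherwise, on $G$.

**Theorem 3.1.** *Let $\mathcal F$ be a symmetric class and $n\ge1$.*

1. *If $\sum_j2^{j/2}a_j\le M$, then*
$$
R_n^L(\mathcal F)\asymp\Psi_n\qquad\text{and}\qquad R_n(\mathcal F)\ge \frac{c}{\Lambda_n}\,R_n^L(\mathcal F).
$$
*In particular, under* (H), *linear smoothers are minimax up to a constant over every such class.*

2. *If instead $b_j(2^j)\le M2^{-j/M}$ for all $j$, then*
$$
R_n(\mathcal F)\ge \frac{c}{\Lambda_n\log (2n)}\,R^L_n(\mathcal F).
$$

The second part allows discontinuous densities. For the classes of [15], the next theorem removes the additional logarithm and shows that (H) is necessary. Given $\nu>0$, put $\mu=\min(1,2\nu)$, and let $h_n\in(0,1)$ be the unique solution of
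$$
nh^{2\nu+1}=W(h^\mu). \tag{3.1}
$$

**Theorem 3.2.** *Let $t>0$, $0<p<2$, $0<q\le\infty$, $s>\nu$, and let $\mathcal B^t_{p,q}(M)\subset\mathcal F\subset\mathcal V^{s,t}_p(M)$. Then, for all $n\ge1$,*
$$
R_n^L(\mathcal F)\asymp h_n^{2\nu}\qquad\text{and}\qquad R_n(\mathcal F)\ge \frac{c}{\Lambda_n}\,R_n^L(\mathcal F).
$$
*Moreover, for fixed $G$,*
$$
\sup_n\frac{R_n^L(\mathcal F)}{R_n(\mathcal F)}<\infty\qquad\text{if and only if (H) holds.}
$$

**Remark 3.1.** The criterion is the same for all $t$, $p$ and $q$. The reason is that a symmetric class allows the $k$th largest coefficient of a level to be placed at the $k$th position from the end of follow-up. Under (H), $k$ times the noise variance at that position dominates the total variance of all positions farther from the end. In the worst case, therefore, little is saved by discovering that those other coefficients are small.

Uniform censoring just fails (H). In this case the gain can be found exactly.

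**Theorem 3.3.** *Suppose that $g(u)\asymp u$ on $(0,1]$, and let $n\ge2$. The constants below may depend on those in the assumptions.*

1. *If $\mathcal F$ is a symmetric class with $b_j(2^j)\asymp2^{-2j\nu}$ for some $\nu>0$, then*
$$
c\,n^{-2\nu/(2\nu+1)}\le R_n(\mathcal F)\le R_n^L(\mathcal F)\le C\Big(\frac{\log n}{n}\Big)^{2\nu/(2\nu+1)}.
$$

2. *If $\mathcal F$ is as in Theorem 3.2, then*
$$
R_n(\mathcal F)\asymp n^{-2\nu/(2\nu+1)},\qquad R_n^L(\mathcal F)\asymp\Big(\frac{\log n}{n}\Big)^{2\nu/(2\nu+1)}.
$$

3. *Let $\mathcal F$ be as in Theorem 3.2, with $tp\ge1$. Suppose that estimators $\hat f_n$ satisfy $E_{f_0}\|\hat f_n-f_0\|^2=O(n^{-\kappa})$ for some $\kappa>2\nu/(2\nu+1)$. Then there is $c_\kappa>0$ such that, for all large $n$,*
$$
\sup_{f\in\mathcal F}E_f\|\hat f_n-f\|^2\ge c_\kappa R_n^L(\mathcal F).
$$

**Remark 3.2.** By part 1, under uniform censoring the minimax exponent depends only on the $L^2$ smoothness $\nu$ of the class, however sparse the class is. Since $\nu$ can be arbitrarily large, part 2 shows that $\Lambda_n$ cannot be replaced by a smaller power of itself in Theorem 3.1(1). Part 3 applies to any estimator that attains, even within logarithmic factors, the rate of a Besov ball with a larger $\nu$. Such an estimator has no advantage in rate over a linear smoother tuned to $\mathcal F$.

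**Remark 3.3.** These results concern the maximal unweighted error over the whole interval. If $T$ is fixed before the end of follow-up, then $g$ is bounded below and (H) fails, in agreement with [15]. Condition (H) concerns the tail of $G$, not the proportion of censored observations. Li's simulation uses a regression model with exponential censoring, so it motivates our question but is not covered by the theorems.

## 4. Examples

Suppose that subjects enter during the calendar period $[0,1]$ and are censored only by the closing of the study at time 1. Then $g$ is the distribution function of the entry time. Recruitment at a constant rate gives $g(u)=u$, and a rate rising linearly from zero gives $g(u)=u^2$. Table 1 lists the consequences of Section 3 for $g(u)=u^\gamma$.

**Table 1.** Orders of magnitude for the classes of Theorem 3.2

| | $\Lambda_n$ | $R_n^L$ | $R_n^L/R_n$ |
|---|---|---|---|
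| $0\le\gamma<1$ | $n^{(1-\gamma)/2}$ | $n^{-2\nu/(2\nu+1)}$ | unbounded |
| $\gamma=1$ | $\log n$ | $(\log n/n)^{2\nu/(2\nu+1)}$ | $(\log n)^{2\nu/(2\nu+1)}$ |
| $\gamma>1$ | $1$ | $n^{-2\nu/(2\nu+1+\mu(\gamma-1))}$ | $1$ |

For $tp>1$ and $\gamma\ge1$, the exponent $2\nu/(2\nu+\gamma)$ is the one found for regression in [2]. Power behaviour is not needed for (H). It suffices that $g(u)/u^\gamma$ be nondecreasing near zero for some $\gamma>1$, as it is for $g(u)=e^{1-1/u}$.

Consider next Li's class with $s_1=s+1/2$, which contains piecewise smooth densities with jumps. Here $\nu=1/2$. Before the end of follow-up, his rate $n^{-2s/(2s+1)}$ approaches $n^{-1}$ for large $s$, while the linear rate is $n^{-1/2}$. Up to the end of follow-up with constant recruitment, the minimax and linear rates are $n^{-1/2}$ and $(\log n/n)^{1/2}$. With linearly rising recruitment, both are $n^{-1/3}$.

Because the constants in Theorems 3.1 and 3.2 are free of $G$, the truncation point may move with $n$. If $Y_1$ is uniform on $[0,1+\Delta]$, then $u\le g(u)\le u+\Delta$ on $[0,1]$. Hence, for $n\ge2$,
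$$
\Lambda_n\le C\big(\log n+\Delta\sqrt{n\log n}\big).
$$
This bounds the gain obtainable by stopping a distance $\Delta$ short of the end.

## 5. Proofs

The proofs rest on four lemmas. The first gives two-sided, finite-sample bounds for Kaplan–Meier integrals. The second contains the lower bounds and the rearrangement argument of Remark 3.1. The last two construct estimators.

For $0\le y<1$, let
$$
z(y)=ng(1-y),\qquad \omega(y)=\min\{z(y),1/z(y)\},\qquad I=\{y\in[0,1): z(y)\ge1\}.
$$
Integrals without limits are over $[0,1)$. The following lemma is proved in the Appendix.

**Lemma 5.1.** *Let $f\in\mathcal D$. If $\int\varphi^2\omega<\infty$, then*
$$
E_f\Big(\int\varphi\,d\hat F_n-\int_I\varphi f\Big)^2\le C\int\varphi^2\omega, \tag{5.1}
$$
$$
\operatorname{Var}_{f_0}\int\varphi\,d\hat F_n\ge c\int\varphi^2\omega. \tag{5.2}
$$
*If $\varphi$ is bounded, then*
$$
E_f\Big(\int\varphi\,d\hat F_n-\int\varphi f\Big)^2\le C\int\frac{\varphi^2}{z}. \tag{5.3}
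$$
*There is also a decomposition $d\hat F_n=f\,dy+e\,dy+dB$ such that, for bounded $\varphi$,*
$$
E_f\,e(y)^2\le \frac C{z(y)},\qquad E_f\Big(\int\varphi\,dB\Big)^4\le C\Big(\int\frac{\varphi^2}z\Big)^2+C\int\frac{\varphi^4}{z^3}. \tag{5.4}
$$

Let $D\ge N+1$ be a power of 2, and put
$$
v_{jk}=\frac1{n\,g(Dk2^{-j})}.
$$
These numbers are nonincreasing in $k$. By (2.2), we can fix $c_1\in(0,1]$ such that $\sum_j2^{j/2}\|\beta_j\|_\infty\le c_1$ implies $|\sum\beta_{jk}\psi_{jk}|\le c_0/2$. The wavelets integrate to zero, so in that case $f_0+\sum\beta_{jk}\psi_{jk}\in\mathcal D$.

Call an array $\theta=(\theta_j)$ with finitely many nonzero entries *admissible* for $\mathcal F$ if:

- $\theta_{j1}\ge\theta_{j2}\ge\dots\ge0$ for each $j$, and $\sum_j2^{j/2}\theta_{j1}\le c_1$;
- $f_0+\sum\beta_{jk}\psi_{jk}\in\mathcal F$ whenever each $\beta_j$ is obtained from $\theta_j$ by permuting its entries and multiplying them by numbers in $[-1,1]$.

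**Lemma 5.2.** *Let $\theta$ be admissible for $\mathcal F\subset\mathcal D$. Then*
$$
R_n(\mathcal F)\ge c\sum_{j,k}\min(\theta_{jk}^2,v_{jk}). \tag{5.5}
$$
*Let $k_j$ be the number of nonzero entries of $\theta_j$. If*
$$
\|\theta_j\|^2\le 2^jW(Dk_j2^{-j})/n\quad\text{for all }j, \tag{5.6}
$$
*then*
$$
R_n(\mathcal F)\ge\frac c{\Lambda_n}\sum_j\|\theta_j\|^2,\qquad R_n^L(\mathcal F)\ge c\sum_j\|\theta_j\|^2. \tag{5.7}
$$

**Proof.** Let $f$ and $\tilde f=f+\beta\psi_{jk}$ belong to $\mathcal D$, with $f\ge c_0/2$ on $[0,1]$. Denote their survival functions by $S$ and $\tilde S$. Both $\tilde f-f$ and $\tilde S-S$ vanish outside $[1-Dk2^{-j},1]$. Also $|\tilde S-S|\le|\beta|$, and $S\ge\rho$ on $[0,1]$. The $\chi^2$ divergence between the laws of one observation is therefore
$$
\int\frac{(\tilde f-f)^2(y)}{f(y)}g(1-y)\,dy+\int\frac{(\tilde S-S)^2}{S}\,dG\le \frac{C\beta^2}{nv_{jk}}. \tag{5.8}
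$$
Give the coefficients $\min(\theta_{jk},v_{jk}^{1/2})$ independent uniform signs. By (5.8), two samples whose laws differ in one sign have Kullback–Leibler divergence at most $C$. The two error probabilities of any test between them thus sum to at least $e^{-C}/2$. Assouad's argument [16, Chapter 2], applied to each coefficient, gives (5.5).

For the first part of (5.7), note that the monotonicity of both sequences gives
$$
\sum_i\min(\theta_{ji}^2,v_{ji})\ge kv_{jk}\qquad\text{whenever }\theta_{jk}^2\ge v_{jk}. \tag{5.9}
$$
Fix $j$. If $v_{jk}\ge\theta_{jk}^2/\Lambda_n$ for all $k$, then level $j$ contributes at least $\|\theta_j\|^2/\Lambda_n$ to the sum in (5.5). Otherwise, take $k\le k_j$ with $v_{jk}<\theta_{jk}^2/\Lambda_n$, and put $u=Dk2^{-j}$. By (5.6), $u<1$. Since $\theta_{jk}^2\le2^{-j}\le u$, we have $nug(u)>\Lambda_n$. The definition of $\Lambda_n$ now forces $g(u)W(u)/u\le\Lambda_n$. By (5.9) and (5.6), the level contributes at least
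$$
kv_{jk}=\frac{2^ju}{Dng(u)}\ge\frac{2^jW(u)}{Dn\Lambda_n}\ge\frac{\|\theta_j\|^2}{D\Lambda_n}.
$$

For the second part, we reduce to the diagonal of the smoother, in the spirit of [8]. Let (2.1) have maximal risk $\mathcal R<\infty$. Under $f_0$, consider the event that there is exactly one uncensored observation in $[0,1]$. Its location has subdensity at least $c_0\rho^{n-1}g(1-y)$, and its Kaplan–Meier weight is at least $1/n$. Finiteness of the risk thus implies $\int\|K(\cdot,y)\|^2\omega(y)\,dy<\infty$.

We may therefore apply (5.2), and then (5.1), to each coordinate of $K(\cdot,y)$ in an orthonormal basis. With $\mathcal Kf=\int_IK(\cdot,y)f(y)\,dy$, this yields
$$
\int\|K(\cdot,y)\|^2\omega(y)\,dy\le C\mathcal R,\qquad \sup_{f\in\mathcal F}\|k_0+\mathcal Kf-f\|^2\le C\mathcal R. \tag{5.10}
$$
Put $\varphi_{jk}(y)=\langle K(\cdot,y),\psi_{jk}\rangle$ and $d_{jk}=\langle\mathcal K\psi_{jk},\psi_{jk}\rangle=\int_I\varphi_{jk}\psi_{jk}$. By the Cauchy–Schwarz inequality,
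$$
d_{jk}^2\le\int\varphi_{jk}^2\omega\int\psi_{jk}^2z\le v_{jk}^{-1}\int\varphi_{jk}^2\omega .
$$
Hence $\sum v_{jk}d_{jk}^2\le C\mathcal R$. The second bound in (5.10) gives $\|(\mathcal K-\mathrm{Id})(f-f_0)\|^2\le C\mathcal R$ on $\mathcal F$. Averaging over signs, we find that, for any levelwise permutation $\beta$ of $\theta$,
$$
\sum_{j,k}\{\beta_{jk}^2(1-d_{jk})^2+v_{jk}d_{jk}^2\}\le C\mathcal R.
$$
Consider a level with $k_j\ge1$. If at least $k_j$ indices have $d_{jk}\le1/2$, place the nonzero entries of $\theta_j$ there. The level then contributes at least $\|\theta_j\|^2/4$. Otherwise it contributes at least
$$
\frac14\sum_{k=k_j}^{2^j}v_{jk}\ge\frac{2^jW(Dk_j2^{-j})}{4Dn}\ge\frac{\|\theta_j\|^2}{4D}.
$$
This proves the lemma. □

Every $v$ in the range of $P_J$ satisfies $\|v\|_\infty^2\le C2^J\|v\|^2$. We can thus fix $\varepsilon=2^{-\ell}$, with $\ell\ge1$ an integer, such that $\int_{1-\varepsilon2^{-J}}^1v^2\le\|v\|^2/2$ for all such $v$ and all $J\ge j_0$. Let $\chi_u$ be the indicator of $[0,1-u]$.

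**Lemma 5.3.** *Let $J\ge j_0$.*

1. *There is a linear map $L_J$ on the range of $P_J$, of norm at most 2, such that $Q_Jf=L_JP_J(\chi_{\varepsilon2^{-J}}f)$ defines a projection onto that range.*

2. *Let $\nu>0$, and suppose that $\|\beta_j(f)\|\le C2^{-j\nu}$ for all $j$ and all $f\in\mathcal F\subset\mathcal D$. Put $u_J=\varepsilon2^{-J\mu}$. There is a linear map $L'_J$, of norm at most 2, such that*
$$
\sup_{f\in\mathcal F}\|L_J'P_J(\chi_{u_J}f)-f\|\le C2^{-J\nu}.
$$
*Moreover, $R_n^L(\mathcal F)\le Ch_n^{2\nu}$.*

**Proof.** On the range of $P_J$, the map $v\mapsto P_J(\chi_{\varepsilon2^{-J}}v)$ is self-adjoint, with quadratic form at least $\|v\|^2/2$. Let $L_J$ be its inverse.

For part 2, note that $\|f-P_Jf\|\le C2^{-J\nu}$. If $\mu=1$, take $L'_J=L_J$ and use $f-Q_Jf=(\mathrm{Id}-Q_J)(f-P_Jf)$. If $\mu=2\nu<1$, take the identity and use $\|(1-\chi_{u_J})f\|^2\le A^2u_J$.

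By (5.3), the smoother with kernel $\chi_{u_J}(y)L_J'P_J(\cdot,y)$ has risk at most $C\{2^{-2J\nu}+2^JW(u_J)/n\}$. Choose the largest integer $J$ with $u_J\ge h_n^\mu$. Then $2^{-J}\asymp h_n$, and (3.1) gives the claim. If this $J$ is below $j_0$, then $h_n\ge c$ and the zero estimator suffices. □

For $f\in\mathcal V^{s,t}_p(M)$ and $\lambda>0$, the definition gives
$$
\sum_k\min\{\beta_{jk}(f)^2,\lambda^2\}\le C(2^{-2js}+2^{-jp\sigma}\lambda^{2-p}). \tag{5.11}
$$
Such $f$ also satisfy $\|\beta_j(f)\|\le C2^{-j\nu}$. For $tp\ge1$ this follows from $\|\beta_j''\|\le\|\beta_j''\|_p$. For $tp<1$ it follows from (5.11) with $\lambda=C2^{-j/2}$. Thus Lemma 5.3(2) applies to $\mathcal V^{s,t}_p(M)$.

**Lemma 5.4.** *Let $\mathcal F\subset\mathcal V^{s,t}_p(M)$ and $J\ge j_0$. For $j_0\le j<J$, choose $x_j\ge u_J$ and $\lambda_j>0$. Then*
$$
R_n(\mathcal F)\le C\Big\{2^{-2J\nu}+\frac{W(u_J)}n+\sum_{j}\frac{2^j}{n}\big[W(u_J)-W(x_j+2N2^{-j})\big]+\sum_{j:\,x_j<1}T_j\Big\},
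$$
*where*
$$
T_j=2^{-2js}+2^{-jp\sigma}\lambda_j^{2-p}+\Big(1+\frac{2^j}{ng(x_j)}\Big)\frac{2^j}{\lambda_j^2}\int_{x_j}^1\frac{du}{n^2g(u)^2}.
$$

**Proof.** By Lemma 5.3(2), it suffices to estimate $P_J(\chi_{u_J}f)$. Estimate each of its coefficients by the corresponding Kaplan–Meier integral. Soft threshold at $\lambda_j$ the wavelet coefficients with $(k-N)2^{-j}\ge x_j$, and leave all other coefficients unchanged. By (2.2) and (5.3), the unchanged coefficients contribute the second and third terms of the bound.

Before thresholding, each remaining coefficient equals $\beta_{jk}(f)+\xi_{jk}+e_{jk}$, where $\xi_{jk}=\int\psi_{jk}\,dB$ and $e_{jk}=\int\psi_{jk}\chi_{u_J}e$. Soft thresholding is 1-Lipschitz. If the noise is at most $\lambda_j$ in absolute value, its output lies between 0 and $\beta_{jk}(f)$, and within $2\lambda_j$ of the latter. The error after thresholding is thus at most
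$$
\min\{|\beta_{jk}(f)|,2\lambda_j\}+(|\xi_{jk}|-\lambda_j)_++|e_{jk}|.
$$
The first term is handled by (5.11). For the last, Bessel's inequality and (5.4) give $\sum_{j,k}Ee_{jk}^2\le CW(u_J)/n$. For the middle term, (5.4) and Jensen's inequality give
$$
E(|\xi_{jk}|-\lambda_j)_+^2\le\frac{E\xi_{jk}^4}{\lambda_j^2}\le \frac C{\lambda_j^2}\Big(1+\frac{2^j}{ng(x_j)}\Big)\int\frac{\psi_{jk}^2}{z^2}.
$$
Sum over $k$, using $\sum_k\psi_{jk}^2\le C2^j$. □

We can now prove the theorems.

**Proof of Theorem 3.1.** We first show that $R_n^L\le C\Psi_n$ under either assumption. The inequality $m_j\ge1$ is equivalent to $a_j^2\le2^jW(2^{-j})/n$. By monotonicity, it holds exactly for $j\ge J_*$, for some $J_*\ge j_0$. Thus $\Psi_n\ge a_{J_*}^2$. Put $J=J_*-\ell-1$. If $J<j_0$, then $\Psi_n\ge c$ by (2.3), and the zero estimator suffices.

Otherwise, let $\Pi$ be the orthogonal projection onto the span of the $\psi_{jk}$ with $j\ge J$ and $k>m_j+N$. There are finitely many of these, since $m_j=2^j-1$ once $b_j(2^j)\le1/n$. Use the smoother whose kernel is that of the operator $Q_J+(\mathrm{Id}-Q_J)\Pi$. Its approximation error is $(\mathrm{Id}-Q_J)(f-P_Jf-\Pi f)$, whose squared norm is at most
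$$
C\sum_{j\ge J}\{b_j(m_j)+a_j^2\}\le C\Psi_n. \tag{5.12}
$$
Here we used $a_j^2\le b_j(m_j)$ for $j\ge J_*$, and $a_j\le Ca_{J_*}$ for $J\le j<J_*$. By (5.3), the mean squared stochastic error is at most
$$
C\,\frac{2^JW(2^{-(J_*-1)})}n+C\sum_{j\ge J}\frac{2^jW((m_j+1)2^{-j})}n .
$$
The first term is at most $Ca_{J_*-1}^2$, because $m_{J_*-1}=0$. Since $W(1)=0$, we have $m_j<2^j$. By the maximality of $m_j$, the $j$th summand is at most $b_j(m_j+1)\le b_j(m_j)+a_j^2$. So (5.12) gives $R_n^L\le C\Psi_n$.

For the lower bounds, let $m_j'$ be the largest $m\in\{0,\dots,2^j\}$ with $b_j(m)\le2^jW(Dm2^{-j})/n$, and put $j'=j+\log_2D$. We claim that
$$
b_j(m_j)\le C\{b_j(m_j')+b_{j'}(m_{j'}')\}. \tag{5.13}
$$
This is trivial if $m_j=0$. If $m_j\ge D$, then $m'_j\ge\lfloor m_j/D\rfloor\ge m_j/(2D)$, and subadditivity gives the claim. If $1\le m_j<D$, then
$$
a_{j'}^2\le a_j^2\le2^jW(2^{-j})/n\le2^{j'}W(D2^{-j'})/n.
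$$
Thus $m'_{j'}\ge1$, and $b_j(m_j)\le Da_j^2\le Ca_{j'}^2\le Cb_{j'}(m'_{j'})$. This proves (5.13).

Choose a nonnegative, nonincreasing $\theta_j\in\Theta_j$ with at most $m_j'$ nonzero entries and $\|\theta_j\|^2\ge b_j(m_j')/2$. Multiply it by $\min(1,c_1/M)$. These vectors satisfy (5.6).

In part 1, any finite collection of them forms an admissible array. By (5.7) and (5.13), $R_n^L\ge c\Psi_n$ and $R_n\ge c\Psi_n/\Lambda_n$.

In part 2, each single level is admissible, so $b_j(m_j)\le C\Lambda_nR_n$ for every $j$. The levels $j>M\log_2 n$ contribute at most $C/n$ to $\Psi_n$. Finally, $R_n\ge c/n$ by (5.5), applied to one coefficient at level $j_0$. Hence $\Psi_n\le C\Lambda_n\log(2n)R_n$. □

**Proof of Theorem 3.2.** Lemma 5.3 gives $R_n^L\le Ch_n^{2\nu}$. For $0<h<1$, define $\eta=\eta(h)>0$ by $\eta^2=h^{2\nu+1-\mu}$. Thus $\eta=h^\sigma$ if $tp\ge1$, and $\eta=h^{1/2}$ if $tp<1$. In both cases,
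$$
\eta^2\le\min(h,h^{2\nu}),\qquad h^{\mu-1}\eta^p=h^{p\sigma},\qquad h^{p\sigma}\eta^{2-p}=h^{2\nu}. \tag{5.14}
$$
Let $j\ge j_0$ be the smallest level with $D2^{-j}\le h$, so that $2^{-j}\asymp h$. Let $\theta(h)$ be the array whose first $k_j=\lfloor h^{\mu-1}\rfloor$ entries at level $j$ equal $c_2\eta$, all other entries being zero. By (5.14), it is admissible for $\mathcal B^t_{p,q}(M)$ if $c_2\in(0,1]$ is small enough. Moreover,
$$
Dk_j2^{-j}\le h^\mu,\qquad ch^{2\nu}\le\|\theta_j(h)\|^2\le h^{2\nu}. \tag{5.15}
$$
For $h=h_n$, (3.1) and (5.15) imply (5.6). Thus (5.7) proves the first two assertions, and with them the sufficiency of (H).

Suppose now that (H) fails. Choose a sequence of points $u_*$ along which
$$
\Gamma=g(u_*)W(u_*)/u_*\to\infty .
$$
Since $gW\le1$, we have $u_*\to0$. Fix an integer $L\ge1$. Let $J$ be the largest integer with $u_J\ge u_*$, and put
$$
h=2^{L-J},\qquad n=\lfloor W(h^\mu)/h^{2\nu+1}\rfloor .
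$$
Then $h\to0$, $n\to\infty$ and $h_n\ge h$. Hence $R_n^L\ge ch^{2\nu}$, with $c$ independent of $L$.

In what follows, $O$ and $o$ refer to this sequence with $L$ fixed. We have $u_*\le h^\mu=O(u_*)$, and so
$$
W(u_*)-W(h^\mu)\le h^\mu/g(u_*)=O(W(u_*)/\Gamma).
$$
Eventually, therefore,
$$
\frac{W(u_J)}n\le\frac{W(u_*)}{n}\le2h^{2\nu+1},\qquad \sup_{u\ge u_J}\frac1{ng(u)}\le\frac{W(u_*)}{n\Gamma u_*}=O\Big(\frac{\eta^2}\Gamma\Big). \tag{5.16}
$$

Apply Lemma 5.4 with $\lambda_j^2=\eta^2\Gamma^{-1/2}$, taking $x_j=1$ for $j<J-2L$ and $x_j=u_J$ for the last $2L$ levels. The first two terms in its bound sum to $2^{-2L\nu}h^{2\nu}+o(h^{2\nu})$. By (5.16), the levels $j<J-2L$ contribute at most $2^{1-L}h^{2\nu}$.

On each of the last $2L$ levels, $2^{-j}$ has order $h$. By (5.14) and (5.16), its summand in the third term is $O(\eta^2/\Gamma)=o(h^{2\nu})$, and $2^j/(ng(x_j))=o(1)$. The three parts of $T_j$ are, respectively,
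$$
O(h^{2s}),\qquad O(h^{2\nu}\Gamma^{-(2-p)/4}),\qquad O(h^{2\nu}\Gamma^{-1/2}).
$$
All are $o(h^{2\nu})$, since $s>\nu$ and $p<2$. It follows that
$$
\liminf_{n\to\infty}R_n/R_n^L\le C(2^{-2L\nu}+2^{-L}),
$$
with $C$ independent of $L$. Letting $L\to\infty$ completes the proof. □

**Proof of Theorem 3.3.** Here $W(u)\asymp\log(1/u)$, so $h_n^{2\nu+1}\asymp\log n/n$. The assertions about $R_n^L$ follow from Lemma 5.3 and Theorem 3.2. We also have $v_{jk}\ge c2^j/(nk)$.

For part 1, take $j\ge j_0$ with $2^j\asymp n^{1/(2\nu+1)}$. There is an admissible array supported on level $j$ with $\|\theta_j\|^2\ge c2^{-2j\nu}$. Either $\theta_{jk}^2<v_{jk}$ for all $k$, or (5.9) applies. In both cases, (5.5) gives
$$
R_n\ge c\min(2^{-2j\nu},2^j/n)\ge cn^{-2\nu/(2\nu+1)}.
$$

For part 2, put $h=n^{-1/(2\nu+1)}$. The same argument with the array $\theta(h)$ gives the lower bound. For the upper bound, apply Lemma 5.4 with $2^{-J}\asymp h$ and
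$$
x_j=u_J2^{d(J-j)},\qquad\lambda_j^2=\frac1{nx_j}\asymp\eta^22^{-d(J-j)}.
$$
Here $d\ge1$ is fixed so that $d(1-p/2)>p\sigma$ and $s(1-1/d)\ge\nu$. The first two terms of the bound are $O(h^{2\nu})$. Since $2^{-j}\le Cx_j$, the third is at most $C\sum_{j<J}(J-j)2^j/n\le Ch^{2\nu}$.

If $x_j<1$, then $2^j/(ng(x_j))\le C2^j\eta^2\le C$. By (5.14),
$$
T_j\le 2^{-2js}+Ch^{2\nu}2^{-(J-j)\{d(1-p/2)-p\sigma\}}+C2^j/n.
$$
The condition $x_j<1$ also forces $j\ge J(1-1/d)-C$. Each of the three terms therefore sums to $O(h^{2\nu})$.

For part 3, put $h=(\log n/n)^{1/(2\nu+1)}$. Since $\mu=1$, the array $\theta(h)$ has a single nonzero entry. Hence $f_1=f_0+\vartheta h^\nu\psi_{j1}\in\mathcal F$ for $0<\vartheta\le c_2$. We use the constrained risk argument of Brown and Low [3]. By (5.8), the likelihood ratio of the sample has second moment at most $n^{C\vartheta^2}$ under $f_0$. Choose $\vartheta$ so that $C\vartheta^2<\kappa-2\nu/(2\nu+1)$. The Cauchy–Schwarz inequality gives
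$$
E_{f_1}\|\hat f_n-f_0\|\le\big(n^{C\vartheta^2}E_{f_0}\|\hat f_n-f_0\|^2\big)^{1/2}=o(h^\nu).
$$
Therefore $E_{f_1}\|\hat f_n-f_1\|^2\ge(\vartheta^2-o(1))h^{2\nu}$. Since $h^{2\nu}\asymp R_n^L$, the proof is complete. □

## Appendix

We use the counting process approach to the Kaplan–Meier estimator [1,12] and the following case of Rosenthal's inequality [17].

**Theorem A.1.** *Let $\mathcal N$ be a counting process on $[0,1]$ with continuous compensator $\mathcal A$, and let $H$ be bounded and predictable. Then, for a universal constant $C$,*
$$
E\Big(\int H\,d(\mathcal N-\mathcal A)\Big)^4\le C\,E\Big(\int H^2d\mathcal A\Big)^2+C\,E\int H^4d\mathcal A .
$$

**Proof of Lemma 5.1.** Let $S$ be the survival function of $X_1$, and let $\alpha=f/S\le A/\rho$ be its hazard rate on $[0,1]$. Put $\hat S=1-\hat F_n$ and
$$
r(y)=\#\{i:Z_i\ge y\},\qquad U(y)=\hat S(y-)\mathbf 1\{r(y)>0\}.
$$
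The process $\mathcal N(y)=\#\{i:Z_i\le y,\ \delta_i=1\}$ has intensity $r\alpha$. With the convention $0/0=0$,
$$
d\hat F_n=\frac Ur\,d\mathcal N=dB+U\alpha\,dy,\qquad dB=\frac Ur(d\mathcal N-r\alpha\,dy).
$$
The process $B$ is a martingale, and
$$
E\Big(\int\varphi\,dB\Big)^2=\int\varphi^2\alpha\,E(U^2/r). \tag{A.1}
$$
The variable $r(y)$ is binomial with mean $zS\in[\rho z,z]$. For $r\ge1$ we have $r^{-i}\le (i+1)!/\{(r+1)\cdots(r+i)\}$. The expectation of $1/\{(r+1)\cdots(r+i)\}$ is at most $(Er)^{-i}$. Hence
$$
E\,[r^{-i}\mathbf 1\{r>0\}]\le Cz^{-i},\qquad i=1,2,3. \tag{A.2}
$$
Together with $P(r>0)\le z$, this gives $E(U^2/r)\le C\omega$.

*Upper bounds.* We show that
$$
E\{U(y)-S(y)\mathbf 1_I(y)\}^2\le C\omega(y). \tag{A.3}
$$
For $y\notin I$, this follows from $EU^2\le P(r>0)\le z$. For $y\in I$, we have $P(r(y)=0)\le e^{-\rho z(y)}\le C/z(y)$. On the complementary event, Duhamel's identity [1,12] gives, almost surely,
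$$
U(y)-S(y)=-S(y)\int_0^y\frac{dB}{S}.
$$
By (A.1), the right side has second moment at most $C\int_0^y1/z\le C/z(y)$, since $z$ is nonincreasing. This proves (A.3).

Now
$$
\int\varphi\,d\hat F_n-\int_I\varphi f=\int\varphi\,dB+\int\varphi\alpha\,(U-S\mathbf 1_I), \tag{A.4}
$$
so (A.1), (A.3) and the Cauchy–Schwarz inequality give (5.1). Since $(\int_{I^c}\varphi f)^2\le A^2\int\varphi^2/z$, we also obtain (5.3).

For (5.4), take $e=\alpha(U-S)$. The first bound follows from (A.3) on $I$, and from $|U-S|\le1$ off $I$. The second follows from Theorem A.1 with $H=\varphi U/r$, Minkowski's inequality and (A.2).

*Lower bound.* Let $f=f_0$, so that $\alpha\ge c_0$. We first bound $E(U^2/r)$ from below. By exchangeability,
$$
E\{U(y)r(y)\}=z(y)S(y)\,E\{\hat S(y-)\mid Z_1\ge y\}.
$$
Let $\tilde{\mathcal N}$ and $\tilde r$ be computed from the other $n-1$ observations. On $\{Z_1\ge y\}$ and for $x<y$, the value $\hat S(x)$ equals
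$$
\tilde S(x)=\prod_{x'\le x}\Big(1-\frac{\Delta\tilde{\mathcal N}(x')}{\tilde r(x')+1}\Big),
$$
which is independent of $Z_1$. Compensating $\tilde{\mathcal N}$ shows that $E\tilde S$ is absolutely continuous, with
$$
(E\tilde S)'=-\alpha\,E\{\tilde S\tilde r/(\tilde r+1)\}\ge-\alpha\,E\tilde S .
$$
Thus $E\tilde S\ge S\ge\rho$, and $E(Ur)\ge\rho^2z$. Since $Er^3\le z+3z^2+z^3$, the Cauchy–Schwarz inequality gives
$$
E(U^2/r)\ge\frac{\{E(Ur)\}^2}{Er^3}\ge\frac{\rho^4}5\,\omega. \tag{A.5}
$$

It remains to exclude cancellation between the two terms of (A.4). For a constant $\tau>0$, put
$$
\zeta(y)=\int_0^y e^{2\tau x}\varphi(x)\,dB(x),\qquad w(y)=e^{\tau y}|\varphi(y)|\,\omega(y)^{1/2}.
$$
The process $\zeta$ is a centred martingale and $U$ is adapted. Hence
$$
\operatorname{Cov}\Big(\int\varphi\,d\hat F_n,\ \zeta(1)\Big)=\int e^{2\tau y}\varphi^2\alpha\,E(U^2/r)\,dy+\int\varphi\alpha\,E\{(U-S\mathbf 1_I)(y)\,\zeta(y)\}\,dy .
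$$
By (A.5), the first integral is at least $c\|w\|^2$. By (A.1) and (A.3), the second is at most, in absolute value,
$$
C\int w(y)\Big(\int_0^ye^{-2\tau(y-x)}w(x)^2\,dx\Big)^{1/2}dy\le\frac{C}{\sqrt{2\tau}}\|w\|^2 .
$$
These constants do not depend on $\tau$. Fix $\tau$ so large that the covariance is at least $c\|w\|^2/2$. Since $E\zeta(1)^2\le Ce^{2\tau}\|w\|^2$, a final application of the Cauchy–Schwarz inequality gives
$$
\operatorname{Var}_{f_0}\int\varphi\,d\hat F_n\ge c\|w\|^2\ge c\int\varphi^2\omega .
$$
This is (5.2). □
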